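# Linearization and Self-Regularization in Curved Integral Equations, with application to Two-Band Sounding

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

We study the penalized likelihood estimator for a nonlinear integral equation of the first kind, observed in Gaussian white noise of level $n^{-1/2}$. The unknown function takes values in a known compact interval. The equation is called curved if some linear functional of its kernel grows quadratically away from the true solution.

Consider a curved equation on the $d$-torus with degree of ill-posedness $a>d/2$, a sufficiently smooth solution interior to the interval, and a penalty of order $m>d/2$ and weight $\lambda\to0$. The estimator is asymptotically equal to its linearization in $L_2$ if and only if $n\lambda^{(4a+d)/(2m+2a)}\to\infty$. For all smaller $\lambda$, including $\lambda=0$, its error has the exact order $n^{-a/(4a+d)}$. Under a condition on the principal part of the derivative, and provided a self-consistency equation has a regular solution, it is then asymptotically a ridge estimator, and we find its exact error constant. Such a solution exists for two-band equations with $d\le2$ and $a\ge5d/4$.

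For two-band equations with any Hilbert–Schmidt operator, the unpenalized estimator satisfies an oracle inequality, and it is consistent if the operator is injective. If the degree of ill-posedness is $a>d/2$, it attains the minimax rate on Sobolev balls of every order up to $a$.

*AMS subject classifications.* Primary 62G20; secondary 45G10, 47J06, 65J20.

*Key words and phrases.* Linearization, Urysohn equation, curvature, method of regularization, adaptation.

*Running Head:* Curved Integral Equations.

## 1. Introduction

### 1.1. Motivation

Cox and O'Sullivan[4] motivate their analysis of penalized likelihood by an equation from satellite meteorology,

$$F(\theta)(x)=\int k(x,y,\theta(y))\,dy .$$

Here $\theta$ is a temperature profile and $F(\theta)$ is a radiance spectrum measured with noise; see O'Sullivan and Wahba[14]. Their approach is to stabilize a problem by a roughness penalty of weight $\lambda$, and then to compare the resulting estimator with a linear one. The comparison is carried out in [4, 5] for densities, hazards and regression functions. O'Sullivan[13] extended it to nonlinear operator equations.

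In these papers $\lambda$ must not tend to zero too quickly, and the stated limits are only sufficient conditions. Two questions remain. Where does the linear approximation stop being valid, and what does the estimator do beyond that point?

We address both for a class of equations that we call curved. The mechanism is the following. A rapid oscillation of amplitude $\delta$ is almost invisible to the derivative of $F$. Its square has a nonzero mean, however, so it changes $F$ by an amount of order $\delta^2$. If no first order change in $\theta$ can imitate this effect, the data detect the oscillation and the likelihood penalizes it. Linearization fails when this induced penalty becomes comparable with the imposed one. From then on the induced penalty keeps the estimator stable.

### 1.2. The Estimator and the Models

**Estimation Method**

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, let $I$ be a compact interval, and let $\mathcal Y$ be a real separable Hilbert space with norm $|\cdot|$. We regard the kernel as a map $k:\mathbb T\times I\to\mathcal Y$ and observe

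$$Y=F(\theta_0)+\sigma W,\qquad F(\theta)=\int k(y,\theta(y))\,dy,\qquad \sigma=n^{-1/2},$$

where $W$ is Gaussian white noise on $\mathcal Y$.

Write $\|\cdot\|$ for the $L_2(\mathbb T)$ norm. Put $\Lambda=(1-\Delta)^{1/2}$, and let $\|v\|_r=\|\Lambda^rv\|$ be the norm of the Sobolev space $H^r$. For an integer $m>d/2$ let $J(\theta)=\|(-\Delta)^{m/2}\theta\|^2$, with bilinear form $J(\cdot,\cdot)$. The penalized likelihood is

$$l_{n\lambda}(\theta)=\tfrac12|F(\theta)|^2-\langle Y,F(\theta)\rangle+\tfrac\lambda2J(\theta),\qquad\lambda\ge0 .$$

The parameter set $\Theta$ consists of all measurable $\theta:\mathbb T\to I$, restricted to $H^m$ when $\lambda>0$. When $\lambda=0$, all terms containing $J$ are omitted. The estimator $\hat\theta$ is any measurable choice satisfying

$$l_{n\lambda}(\hat\theta)\le\inf_\Theta l_{n\lambda}+1/n .\tag{1.1}$$

The constraint $\theta(y)\in I$ gives no compactness in $L_2$.

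**Band Models**

In a band model $F(\theta)=K\,B(\theta)$, where $B$ is a $C^\infty$ function acting pointwise and $K$ is a Hilbert–Schmidt operator into $\mathcal Y$.

(a) *One band.* $B$ is real valued and $B'>0$.

(b) *Two bands.* $B=(B_1,B_2)$, the operator $K$ acts on $L_2(\mathbb T;\mathbb R^2)$, and neither $B_1'$ nor $(B_2'/B_1')'$ vanishes on $I$.

Sounding in two narrow spectral bands, with the Planck factor frozen within each band, is of type (b). There $B_j(t)=c_j/(e^{\kappa_j/t}-1)$, with distinct $\kappa_j>0$ and $I\subset(0,\infty)$. The ratio $B_2'/B_1'$ is proportional to $\sinh^2(\kappa_1/2t)/\sinh^2(\kappa_2/2t)$, whose derivative does not vanish because $x\coth x$ is strictly increasing. A blurred phase object, $B(t)=(\sin t,\cos t)$ with $I\subset(-\pi/2,\pi/2)$, is another example.

### 1.3. Main Asymptotic Results

Suppose that the derivative of $F$ at $\theta_0$ smooths by $a>d/2$ derivatives, and that $\theta_0$ is smooth and interior to $I$. Two length scales govern the problem:

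$$\ell=\lambda^{1/(2m+2a)},\qquad h=n^{-1/(4a+d)} .$$

The first is the resolution imposed by the penalty, and the second is the resolution imposed by curvature.

For a curved equation, linearization is valid exactly when $\ell/h\to\infty$. When $\ell=O(h)$, the error has order $h^a$ however small $\lambda$ is (Theorem 2.1). Under two further conditions the estimator is then again asymptotically linear in the noise. The correct linear problem has an extra ridge term, whose weight solves a nonlinear equation (Theorem 2.2).

With one band, linearization persists down to $\ell\approx n^{-1/(2a+d)}$, apart from a logarithm (Theorem 2.4). So the threshold $h$ is an effect of curvature, which nonlinearity alone does not produce. With two bands and injective $K$, the unpenalized estimator is consistent for every measurable $\theta_0$. If $K$ smooths by $a$ derivatives, this estimator is rate optimal for every smoothness up to $a$ (Theorem 2.3).

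### 1.4. Some Comments

Rates for nonlinear Tikhonov regularization with random noise are given by Bissantz, Hohage and Munk[3], Hohage and Pricop[9], and Rastogi, Blanchard and Mathé[15], for suitably chosen $\lambda>0$. A common hypothesis in this area is $|F(\theta)-F(\theta_0)|\approx\|\theta-\theta_0\|_{-a}$; see for instance Hofmann and Mathé[8]. Curved equations violate it. We know of no earlier necessary and sufficient range for linearization in such an equation, and of no limit theorem outside that range.

Several ideas used here have predecessors. Engl, Kunisch and Neubauer[6] observed that a nonlinear problem and its linearization need not be ill-posed together. Visintin[18] showed that strict convexity turns weak convergence into strong convergence, which is the qualitative principle behind Theorem 2.3(a). That result also resembles Ivanov's method[10] with the norm of the solution known, and the self-regularization of nonnegative least squares studied by Slawski and Hein[16]. The normal part of the second derivative is the intrinsic curvature of Bates and Watts[2]. Our self-consistency equation has the form of the Hartree approximation in physics.

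We treat white noise only, and not discretely sampled data. The sharp results need periodicity and a finite degree of ill-posedness. For infinitely smoothing kernels only Theorems 2.3(a) and 3.2(a) apply. If the self-consistency equation has no regular solution, we obtain the order of the error but not its limit.

## 2. Results for Curved Equations

### 2.1. Assumptions

Subscripts $t$ denote derivatives of $k(y,t)$ in $t$. The derivative of $F$ at $\theta_0$ is

$$Av=\int k_t(y,\theta_0(y))\,v(y)\,dy .$$

Let $N$ be the orthogonal projection of $\mathcal Y$ onto $\ker A^*$, and let $\Pi=1-N$. For $g\in\mathcal Y$ put

$$\Phi_g(y,t)=\langle g,\,k(y,t)-k(y,\theta_0(y))\rangle,\qquad \mu_g(y)=\langle g,\,k_{tt}(y,\theta_0(y))\rangle .$$

**Assumption A.** (i) *The maps $k,k_t,k_{tt}:\mathbb T\times I\to\mathcal Y$ exist and are Hölder continuous.* (ii) *$\theta_0$ takes values in a compact subset of the interior of $I$.*

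**Assumption B** (curvature). *For some $g_1\in\mathcal Y$, $\Phi_{g_1}(y,t)\ge(t-\theta_0(y))^2$ on $\mathbb T\times I$.*

**Assumption C.** (i) *For some $a>d/2$, $|Av|\approx\|v\|_{-a}$.* (ii) *$\theta_0\in H^s$ for some $s>\max(a,m)$.*

**Assumption D.** *$A^*A=\Lambda^{-a}(\gamma+\mathcal K)\Lambda^{-a}$, where $\gamma$ is multiplication by a positive continuous function and $\mathcal K$ is compact on $L_2$.*

**Remarks.** Under Assumption A the operator $A$ is Hilbert–Schmidt. The field $\langle W,k(y,t)\rangle$ has a version that is continuous together with two $t$-derivatives, and $\langle W,F(\theta)\rangle$ is defined by integrating it. In a band model it equals $\int K^*W\cdot B(\theta)$, which needs no continuity. In C(ii) we may and do take $s\le2m+a$.

### 2.2. Notation and Standard Facts

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $\lambda$. The relation $\approx$ means that the ratio of the two sides lies between two such constants. The sequence $\lambda=\lambda_n$ is nonrandom and tends to zero. "With high probability" means with probability tending to one.

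We use the following facts.

**(S1)** $H^r$ is an algebra for $r>d/2$. If $G$ is smooth and $r>0$, then $\|G(\theta)\|_r\le C(1+\|\theta\|_r)$ for $I$-valued $\theta$. See [1], Section 2.8.

**(S2)** Suppose a centered Gaussian field on a bounded Euclidean set has standard deviations at most $\varsigma$, and its increments have standard deviations at most $L|x-x'|^\kappa$. Then its supremum norm has mean at most $C\varsigma\{\log(2+L/\varsigma)\}^{1/2}$. This follows from Dudley's bound; see [7], Chapter 2.

**(S3)** If $u$ is a centered Gaussian element of $L_2$ and $b$ is fixed, then $P(\|u+b\|\le t)\le P(\|u\|\le t)$. This is Anderson's inequality; see [7], Chapter 2.

### 2.3. Linearized Estimates and Statement of the Results

Replace $F(\theta_0+v)$ by $F(\theta_0)+Av$ in the penalized likelihood. Up to a constant this gives

$$Q(v)=\tfrac12[v]_\lambda^2-\sigma\langle W,Av\rangle+\lambda J(\theta_0,v),\qquad [v]_\lambda^2=|Av|^2+\lambda J(v).$$

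For $\lambda>0$ let $\bar v$ minimize $Q$ over $H^m$, and put $\bar\theta=\theta_0+\bar v$. This is the linearized estimate of [4], with its two steps merged into one step from $\theta_0$. We say that *linearization is valid* if

$$\|\hat\theta-\bar\theta\|=o_p(\|\bar\theta-\theta_0\|).$$

**Theorem 2.1.** *Suppose Assumptions A, B and C hold.*

(a) *For $\lambda>0$, linearization is valid if and only if $n\ell^{4a+d}\to\infty$.*

(b) *If $n\ell^{4a+d}$ is bounded, in particular if $\lambda=0$, then $\|\hat\theta-\theta_0\|=O_p(h^a)$. Moreover $\|\hat\theta-\theta_0\|\ge ch^a$ with high probability.*

To describe the estimator in case (b), suppose that D holds and that $\lambda h^{-2m-2a}\to\tau\in[0,\infty)$. Define

$$\beta(y)=\inf_{r>0}\{\gamma(y)r^{-2a}+\tau r^{2m}\},$$

$$V(y,\mu)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\gamma(y)|\xi|^{2a}\,d\xi}{\{\gamma(y)+\mu|\xi|^{2a}+\tau|\xi|^{2a+2m}\}^2},\qquad \mu>-\beta(y).$$

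The *self-consistency equation* is

$$g=\tfrac12\,N\int V(y,\mu_g(y))\,k_{tt}(y,\theta_0(y))\,dy .\tag{2.1}$$

A solution is called *regular* if $\min(\mu_g+\beta)>0$ and, in the case $\tau=0$, also $\Phi_g(y,t)\ge c(t-\theta_0(y))^2$ on $\mathbb T\times I$.

**Theorem 2.2.** *Suppose Assumptions A through D hold, $\lambda h^{-2m-2a}\to\tau\in[0,\infty)$, and (2.1) has a regular solution $g$. For large $n$ the functional*

$$Q(v)+\tfrac12h^{2a}\int\mu_gv^2$$

*has a unique minimizer $z$, over $H^m$ if $\lambda>0$ and over $L_2$ if $\lambda=0$. It satisfies $\|\hat\theta-\theta_0-z\|=o_p(h^a)$. For every continuous $f$,*

$$n^{2a/(4a+d)}\int f\,(\hat\theta-\theta_0)^2\ \xrightarrow{\ p\ }\ \int f(y)\,V(y,\mu_g(y))\,dy .$$

For two bands, let $\nu(t)\in\mathbb R^2$ be the normal vector defined by $\nu\cdot B'=0$ and $\nu\cdot B''=1$. We say that $K$ *has degree $a$* if $|K\phi|\approx\|\phi\|_{-a}$.

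**Theorem 2.3.** *Consider a two-band model.*

(a) *Let $\lambda=0$. For every Hilbert–Schmidt $K$, every $\theta_0\in\Theta$ and every $n$,*

$$E\|\hat\theta-\theta_0\|^2\le C\inf_{\alpha>0}\Big\{\alpha\|(K^*K+\alpha)^{-1/2}\nu(\theta_0)\|^2+\frac{1+\operatorname{tr}K^*K(K^*K+\alpha)^{-1}}{n\alpha}\Big\},$$

*where $C$ depends only on $B$ and $I$. If $K$ is injective, the right side tends to zero.*

(b) *Let $\lambda=0$, let $K$ have degree $a>d/2$, and let $0<r\le a$. Fix $R_0>0$ and let $t_0$ be the midpoint of $I$. Over $\{\theta_0\in\Theta:\|\theta_0-t_0\|_r\le R_0\}$, the supremum of $E\|\hat\theta-\theta_0\|^2$ and the minimax risk both have order $n^{-2r/(2r+2a+d)}$.*

(c) *Let $K$ have degree $a>d/2$, and let $\theta_0$ satisfy A(ii) and C(ii). Then A, B and C hold. If also $K^*K=\Lambda^{-a}(\Gamma+\text{compact})\Lambda^{-a}$ for a smooth positive definite matrix function $\Gamma$, then D holds. If in addition $d\le2$ and $a\ge5d/4$, then (2.1) has a regular solution for every $\tau\ge0$.*

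**Theorem 2.4.** *Consider a one-band model in which $K$ has degree $a>d/2$ and $\theta_0\in C^\infty$ satisfies A(ii). Let $\lambda>0$ and $\ell=O(h)$. Linearization is valid if $n\ell^{2a+d}/\log n\to\infty$, and is not valid if $n\ell^{2a+d}\to0$.*

**Remark.** When $\tau=0$,

$$V=c_{a,d}\,\gamma^{d/2a}\mu^{-1-d/2a},\qquad c_{a,d}=(2\pi)^{-d}\int|\xi|^{2a}(1+|\xi|^{2a})^{-2}d\xi .$$

For example, take $B(t)=(t,t^2/2)$, $K=\Lambda^{-a}$ in each band, and $\theta_0=0$ interior to $I$. For any $d$ and any $a>d/2$, equation (2.1) has the regular solution $g=(0,\mu)$, where $\mu$ is the constant $(c_{a,d}/2)^{2a/(4a+d)}$. Then $V=2\mu$.

## 3. Bounds that do not Depend on the Penalty

Assumptions A and B are in force in this section and the next. Call $v$ *admissible* if $\theta_0+v\in\Theta$, and put $\hat v=\hat\theta-\theta_0$. By Taylor's formula, $F(\theta_0+v)-F(\theta_0)=Av+R(v)$ with

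$$R(v)=\int v(y)^2\int_0^1(1-r)\,k_{tt}(y,\theta_0(y)+rv(y))\,dr\,dy .\tag{3.1}$$

Since $k_{tt}$ is bounded and uniformly continuous,

$$|R(v)-R(v')|\le C\|v-v'\|(\|v\|+\|v'\|),\tag{3.2}$$

$$R(v)=\tfrac12\int v^2\,k_{tt}(y,\theta_0(y))\,dy+o(\|v\|^2)\qquad\text{as }\|v\|_\infty\to0.\tag{3.3}$$

**Lemma 3.1.** (i) *For admissible $v$ and any $e\in L_2$,*

$$\|v\|^2\le C|NR(v)|,\qquad \|v\|^2+|Ae|\le C|Ae+R(v)| .$$

(ii) *If $S_n$ are nonrandom, uniformly bounded operators on $\mathcal Y$, then $\sup_v|\langle S_nW,R(v)\rangle|/\|v\|^2=O_p(1)$.*

**Proof.** The function $\Phi_{g_1}(y,\cdot)$ has an interior minimum at $\theta_0(y)$, so $A^*g_1=0$. Integrating Assumption B gives

$$\|v\|^2\le\langle g_1,Av+R(v)\rangle=\langle g_1,NR(v)\rangle .$$

Now $|NR(v)|\le|Ae+R(v)|$ and $|R(v)|\le C\|v\|^2$, and (i) follows. For (ii), apply (S2) to the field $\langle W,S_n^*k_{tt}(y,t)\rangle$ and use (3.1). *Q.E.D.*

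For $\alpha>0$ let $D(\alpha)=\operatorname{tr}A^*A(A^*A+\alpha)^{-1}$ and $Z_\alpha=\|(A^*A+\alpha)^{-1/2}A^*W\|$. Then $EZ_\alpha^2=D(\alpha)$, and by Cauchy–Schwarz

$$|\langle W,Av\rangle|\le Z_\alpha\,(|Av|^2+\alpha\|v\|^2)^{1/2}.\tag{3.4}$$

**Theorem 3.2.** (a) *If $\lambda=0$ and $1+D(\alpha_n)=O(n\alpha_n^2)$, then $\|\hat v\|^2=O_p(\alpha_n)$. One may always take $\alpha_n=n^{-1/3}$.*

(b) *If C holds and $\ell=O(h)$, then $\|\hat v\|^2+[\hat v]_\lambda=O_p(h^{2a})$, and $\|\hat v\|^2\ge ch^{2a}$ with high probability.*

Part (b) contains Theorem 2.1(b).

**Proof.** Put $\mathcal E(v)=|Av+R(v)|^2+\lambda J(v)$ and

$$\mathcal L(v)=l_{n\lambda}(\theta_0+v)-l_{n\lambda}(\theta_0)=\tfrac12\mathcal E(v)-\sigma\langle W,Av+R(v)\rangle+\lambda J(\theta_0,v).$$

By Lemma 3.1(i), $\|v\|^2+[v]_\lambda\le C\mathcal E(v)^{1/2}$. Bound the noise terms by (3.4) and Lemma 3.1(ii), and the last term, if present, by Lemma A1.1(ii). For all admissible $v$ this gives

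$$\mathcal L(v)\ge\tfrac14\mathcal E(v)-\alpha\|v\|^2-C\sigma^2Z_\alpha^2-\epsilon_n .\tag{3.5}$$

Here $C$ and $\epsilon_n$ do not depend on $\alpha$ or $v$. In (a), $\epsilon_n=O_p(\sigma^2)$. In (b), $\epsilon_n=O_p(\sigma^2+\ell^{2s+2a})=o_p(h^{4a})$, because $\sigma^2=h^{4a+d}$ and $s>a$.

Since $\mathcal L(\hat v)\le\sigma^2$ and $\alpha\|\hat v\|^2\le C\alpha\,\mathcal E(\hat v)^{1/2}$, we obtain

$$\mathcal E(\hat v)\le C(\alpha^2+\sigma^2Z_\alpha^2+\sigma^2+\epsilon_n).$$

This proves (a), the last claim because $D(\alpha)\le C/\alpha$. With $\alpha=h^{2a}$ and Lemma A1.1(iii), it also gives the upper bound in (b).

For the lower bound, choose a fixed multiple $\lambda'\ge\lambda$ of $h^{2m+2a}$. Let $u$ be the centered part of the linearized estimate computed with $\lambda'$. By Lemma A1.1, with high probability

$$\sigma\langle W,Au\rangle=[u]_{\lambda'}^2\approx h^{4a},\qquad\|u\|^2\le Ch^{2a},\qquad\|u\|_\infty\le Ch^{a-d/2}.$$

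Hence $\epsilon u$ is admissible for $0<\epsilon\le1$, and $\mathcal L(\epsilon u)\le(C\epsilon^2-c\epsilon+o_p(1))h^{4a}$. A small fixed $\epsilon$ shows that $\mathcal L(\hat v)\le-c_1h^{4a}$ with high probability, for some $c_1>0$.

Now take $\alpha=Lh^{2a}$ in (3.5), with $L$ so large that $C\sigma^2Z_\alpha^2\le c_1h^{4a}/2$ with high probability. It follows that $L\|\hat v\|^2\ge(c_1/2-o_p(1))h^{2a}$. *Q.E.D.*

## 4. Linearization and its Replacement

Assumption C is now also in force. Let $z$ minimize $Q_\omega(v)=Q(v)+\frac12\int\omega v^2$. We use two weights: $\omega=0$, for which $z=\bar v$, and the weight $\omega=h^{2a}\mu_g$ of Theorem 2.2. Define

$$M(v)=|A(v-z)+R(v)|^2+\lambda J(v-z)+\int\omega\{(v-z)^2-v^2\}.$$

**Lemma 4.1.** *In both cases there is $\eta=O_p(\sigma+\ell^{s+a})$ such that, for all admissible $v$,*

$$M(\hat v)\le M(v)+\eta(\|v\|^2+\|\hat v\|^2)+2\sigma^2 .$$

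**Proof.** We have $\mathcal L(v)=Q(v)+\langle Av-\sigma W,R(v)\rangle+\frac12|R(v)|^2$, and

$$Q_\omega(v)=Q_\omega(z)+\tfrac12[v-z]_\lambda^2+\tfrac12\int\omega(v-z)^2 .$$

Together these give the identity

$$\mathcal L(v)=Q_\omega(z)+\tfrac12M(v)+\langle Az-\sigma W,R(v)\rangle .$$

By Lemma A1.1(iv) or Lemma A2.1(i), $Az=A\,Ez+\sigma S_nW$ with $|A\,Ez|\le C\ell^{s+a}$ and $S_n$ uniformly bounded. Now apply Lemma 3.1(ii) and (1.1). *Q.E.D.*

The next lemma says that the tangential part of $R$ can be cancelled at negligible cost.

**Lemma 4.2.** *Let $v$ be random and admissible, with $\|v\|=O_p(h^a)$. There is a random trigonometric polynomial $\chi$, called a corrector for $v$, such that*

$$|A\chi+\Pi R(v)|=o_p(h^{2a}),\qquad\|\chi\|_m=o_p(h^a).$$

**Proof.** The closed convex hull $\mathcal C$ of the range of $k_{tt}/2$ is compact, and $R(v)\in\|v\|^2\mathcal C$ by (3.1). The images under $A$ of the trigonometric polynomials are dense in the range of $\Pi$. So for each $\delta>0$ there are finitely many such polynomials $\chi_i$ for which the points $-A\chi_i$ form a $\delta$-net for $\Pi\mathcal C$. Let $\delta=\delta_n\to0$ so slowly that $\max_i\|\chi_i\|_m=o(h^{-a})$. Take $\chi=\|v\|^2\chi_i$ for an appropriate $i$. *Q.E.D.*

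Note that $\|\chi\|_\infty=o_p(h^a)$, and that $\lambda J(\chi)=o_p(h^{4a})$ when $\ell=O(h)$.

**Proof of Theorem 2.1(a).** Take $\omega=0$.

*Sufficiency.* Suppose $n\ell^{4a+d}\to\infty$. By Lemma A1.1, $[\bar v]_\lambda=o_p(\ell^{2a})$. Hence $\|\bar v\|^2=o_p(\ell^{2a})$ and $\|\bar v\|_\infty=o_p(1)$, so $\bar v$ is admissible with high probability. Also $\eta=o_p(\ell^{2a})$.

Lemmas A1.1(i), 3.1(i) and 4.1 give

$$\ell^{2a}\|\hat v-\bar v\|^2\le CM(\hat v)\le C\{\|\bar v\|^4+\eta(\|\bar v\|^2+\|\hat v\|^2)+\sigma^2\}.$$

By Lemma A1.1(iv), $\sigma^2\ell^{-2a}=o_p(\|\bar v\|^2)$. Therefore $\|\hat v-\bar v\|^2=o_p(1)(\|\bar v\|^2+\|\hat v\|^2)$, which implies that linearization is valid.

*Necessity.* If $n\ell^{4a+d}\not\to\infty$, pass to a subsequence along which $\ell/h$ has a finite limit.

If the limit is zero, then $\|\bar v\|^2\ge c\,h^{2a}(h/\ell)^{2a+d}$ with high probability, while $\|\hat v\|^2=O_p(h^{2a})$. So $\|\hat v-\bar v\|/\|\bar v\|\to1$ in probability.

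If the limit is positive, Lemmas A1.1 and 3.1(i) show that, with high probability,

$$\|\bar v\|^2\approx h^{2a},\qquad[\bar v]_\lambda\le Ch^{2a},\qquad\|\bar v\|_\infty\le Ch^{a-d/2},\qquad|NR(\bar v)|\ge ch^{2a}.\tag{4.1}$$

Suppose linearization were valid. Then (3.2) gives

$$M(\hat v)\ge|NR(\hat v)|^2=|NR(\bar v)|^2+o_p(h^{4a}).\tag{4.2}$$

Fix $\epsilon\in(0,1)$ and let $v=(1-\epsilon)\bar v+\chi$, where $\chi$ is a corrector for $(1-\epsilon)\bar v$. This $v$ is admissible with high probability. By (3.2) and (3.3),

$$A(v-\bar v)+R(v)=-\epsilon A\bar v+(1-\epsilon)^2NR(\bar v)+o_p(h^{2a}).$$

The two main terms are orthogonal, so

$$M(v)=\epsilon^2[\bar v]_\lambda^2+(1-\epsilon)^4|NR(\bar v)|^2+o_p(h^{4a}).$$

For small $\epsilon$, (4.1) and (4.2) give $M(\hat v)-M(v)\ge c\epsilon h^{4a}$ with high probability. But Lemma 4.1 bounds this difference by $o_p(h^{4a})$, a contradiction. *Q.E.D.*

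**Proof of Theorem 2.2.** Write $\mu=\mu_g$, $V=V(y,\mu(y))$ and $\omega=h^{2a}\mu$. Lemma A2.1 provides $z$, a uniformly small approximation $z'$, and the limit of $h^{-2a}\int fz^2$. It remains to show that $e=\hat v-z$ satisfies $\|e\|=o_p(h^a)$.

*An upper bound for $M(\hat v)$.* Lemma A2.1(ii) extends to continuous $\mathcal Y$-valued $f$, by uniform approximation with finite dimensional ones. So (3.3) and (2.1) give

$$NR(z')=h^{2a}g+o_p(h^{2a}).$$

Taking the inner product of (2.1) with $g$ gives $\int\mu V=2|g|^2$. Let $v=z'+\chi$, where $\chi$ is a corrector for $z'$. Then $v$ is admissible with high probability, and $A(v-z)+R(v)=h^{2a}g+o_p(h^{2a})$. Hence

$$M(v)=h^{4a}\Big(|g|^2-\int\mu V+o_p(1)\Big)=-h^{4a}|g|^2+o_p(h^{4a}).$$

By Lemma 4.1 and Theorem 3.2(b), $M(\hat v)\le-h^{4a}|g|^2+o_p(h^{4a})$.

*Completing the square.* Since $A^*g=0$, we have $\langle g,Ae+R(\hat v)\rangle=\int\Phi_g(y,\hat\theta)$. The upper bound can therefore be written as

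$$|Ae+R(\hat v)-h^{2a}g|^2+\lambda J(e)+h^{2a}\int\{\mu e^2+2\Phi_g(y,\hat\theta)-\mu\hat v^2\}\le o_p(h^{4a}).\tag{4.3}$$

Again because $A^*g=0$, uniformly in $y$,

$$2\Phi_g(y,\theta_0(y)+t)-\mu(y)t^2=o(t^2)\qquad\text{as }t\to0.\tag{4.4}$$

*The case $\tau>0$.* Theorem 3.2(b) and Lemma A1.1(i) give $\|\hat v\|_\infty=o_p(1)$. By (4.4), the terms $2\Phi_g-\mu\hat v^2$ may be dropped from (4.3). Let $\hat\chi$ be a corrector for $\hat v$. Applying $\Pi$ shows that

$$|Ae+R(\hat v)-h^{2a}g|\ge|A(e-\hat\chi)|-o_p(h^{2a}).$$

Replacing $e$ by $e-\hat\chi$ in the other terms of (4.3) changes them by $o_p(h^{4a})$. Hence

$$[e-\hat\chi]_\lambda^2+\int\omega(e-\hat\chi)^2\le o_p(h^{4a}).$$

Lemma A2.1(i) now gives $\|e-\hat\chi\|=o_p(h^a)$, and so $\|e\|=o_p(h^a)$.

*The case $\tau=0$.* Here $\min\mu>0$. Drop the first two terms of (4.3) and replace $e$ by $e'=\hat v-z'$. This leaves

$$\int\{\mu e'^2+2\Phi_g(y,\hat\theta)-\mu\hat v^2\}\le o_p(h^{2a}).$$

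Put $\delta=\|z'\|_\infty^{1/2}=o_p(1)$. Where $|\hat v|\le\delta$, the integrand is at least $ce'^2-o_p(1)\hat v^2$, by (4.4). Where $|\hat v|>\delta$ we have $|z'|\le\delta|\hat v|$. There the integrand equals $2\Phi_g-2\mu z'\hat v+\mu z'^2$, which by regularity is at least $(2c-C\delta)\hat v^2\ge c'e'^2$ with high probability. Since $\|\hat v\|^2=O_p(h^{2a})$, we conclude that $\|e'\|=o_p(h^a)$. Hence $\|e\|=o_p(h^a)$. *Q.E.D.*

## 5. Application to Band ModelsFor two bands put $\varrho=B_2'/B_1'$. Then

$$\nu(t)\cdot B'(t')=\frac{B_1'(t')\{\varrho(t')-\varrho(t)\}}{B_1'(t)\,\varrho'(t)} .$$

This has the sign of $t'-t$ and modulus at least $c|t'-t|$. Integrating, we get

$$\nu(t)\cdot\{B(t')-B(t)\}\ge c(t'-t)^2,\qquad|B(t')-B(t)|\approx|t'-t|\qquad(t,t'\in I).\tag{5.1}$$

**Proof of Theorem 2.3.** (a) Fix $\alpha>0$. Put $\phi=B(\hat\theta)-B(\theta_0)$ and

$$\zeta^2=|K\phi|^2+\alpha\|\phi\|^2,\qquad Z=\|(K^*K+\alpha)^{-1/2}K^*W\|,\qquad\rho=\|(K^*K+\alpha)^{-1/2}\nu(\theta_0)\|.$$

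Comparing $\hat\theta$ with $\theta_0$ in (1.1) gives $|K\phi|^2\le2\sigma Z\zeta+2\sigma^2$. By (5.1),

$$\|\phi\|^2\le C\int\nu(\theta_0)\cdot\phi\le C\rho\,\zeta .$$

Thus $\zeta^2\le(2\sigma Z+C\alpha\rho)\zeta+2\sigma^2$, and

$$\|\hat\theta-\theta_0\|^2\le C\zeta^2/\alpha\le C\{\alpha\rho^2+\sigma^2(1+Z^2)/\alpha\}.$$

Take expectations. If $K$ is injective, then $\alpha\rho^2\to0$ as $\alpha\to0$ by the spectral theorem.

(b) As quadratic forms, $K^*K\approx\Lambda^{-2a}$. For $\alpha\le1$ the trace in (a) is therefore at most $C\alpha^{-d/2a}$. For $r\le a$ we also have $\alpha\rho^2\le C\alpha^{r/a}\|\nu(\theta_0)\|_r^2$. The upper bound follows from (S1) with $\alpha=n^{-2a/(2r+2a+d)}$.

For the lower bound, let $\delta=n^{-1/(2r+2a+d)}$ and $\epsilon=c_0\delta^r$. Fix a finite dimensional space of $C^\infty$ functions supported in $(0,1)^d$. Map each $\psi$ in its $L_2$ unit sphere to the vector of moments of order at most $\lceil a\rceil$ of

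$$B(t_0+\epsilon\psi)-B(t_0-\epsilon\psi).$$

This map is continuous and odd. If the dimension of the space exceeds the number of moments, it has a zero $\psi$ by the Borsuk–Ulam theorem.

Take about $\delta^{-d}$ disjoint cubes $y_j+(0,\delta)^d$ and consider all functions

$$t_0+\epsilon\sum_j\pm\psi((y-y_j)/\delta).$$

They lie in the given ball if $c_0$ is small. Changing one sign gives a squared $L_2$ distance $4\epsilon^2\delta^d$. The corresponding change $\phi$ in $B(\theta)$ has $\|\phi\|^2\le C\epsilon^2\delta^d$. By the vanishing moments, its Fourier coefficients are $O(\epsilon\delta^d|\delta\xi|^a)$ for $|\delta\xi|\le1$. Hence

$$n|K\phi|^2\le Cn\epsilon^2\delta^{2a+d}\le C .$$

So neighboring laws have bounded Kullback–Leibler divergence. Assouad's lemma ([17], Theorem 2.12) then says that every estimator of the signs has maximal expected Hamming loss at least a fixed fraction of their number. The minimax risk is thus at least $c\epsilon^2$.

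(c) The operator $K$ extends to $H^{-a}$, and $k(y,t)=K(B(t)\delta_y)$. The map $y\mapsto\delta_y\in H^{-a}$ is Hölder continuous, which gives A(i).

The range of $K^*$ is $H^a$, which contains $\nu(\theta_0)$ by (S1). So (5.1) gives B.

The functions $B_j'(\theta_0)$ and $1/B_1'(\theta_0)$ lie in $H^a$, so by duality they are multipliers of $H^{-a}$. This gives C(i).

For $f\in H^a$, the operator $\Lambda^{-a}f\Lambda^a-f$ is compact on $L_2$. This is clear for trigonometric polynomials, and extends by density since the operator has norm at most $C\|f\|_a$. Hence the hypothesis on $K^*K$ gives D, with $\gamma=B'(\theta_0)^{\mathsf T}\Gamma B'(\theta_0)\in H^a$.

To solve (2.1), define

$$T(y,\mu)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\gamma(y)\,d\xi}{\gamma(y)+\mu|\xi|^{2a}+\tau|\xi|^{2a+2m}}$$

for $\mu>-\beta(y)$, and $T=\infty$ otherwise. It is convex in $\mu$, and $\partial T/\partial\mu=-V$. We claim that

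$$V(y,\mu)\ge c\,(\mu+\beta(y))^{-1-d/2a}\qquad\text{for }0<\mu+\beta(y)\le1.\tag{5.2}$$

For $\tau=0$ this follows by scaling. For $\tau>0$, restrict the integral to a shell of width $c(\mu+\beta)^{1/2}$ about the radius at which $\beta$ is attained. This gives $V\ge c(\mu+\beta)^{-3/2}$, and $d/2a\le2/5$. In particular $T\to\infty$ as $\mu\downarrow-\beta$, so $T$ is lower semicontinuous in $\mu$.

Consider on $\ker A^*$ the functional

$$\Psi(g)=|g|^2+\int T(y,\mu_g(y))\,dy .$$

It is strictly convex, coercive, and lower semicontinuous by Fatou's lemma. It is finite at $g_1$ because $\mu_{g_1}\ge2$. So it has a minimizer $g$, and $\mu_g+\beta>0$ almost everywhere. Comparing $g$ with $g+\epsilon g_1$ and letting $\epsilon\downarrow0$ gives, again by Fatou's lemma,

$$\int V(y,\mu_g)\,\mu_{g_1}\,dy\le2\langle g,g_1\rangle<\infty.\tag{5.3}$$

The function $\mu_g=K^*g\cdot B''(\theta_0)$ lies in $H^a$. So does $\beta$, which is a constant multiple of $\gamma^{m/(m+a)}$. Suppose the nonnegative function $\mu_g+\beta$ vanishes at $y_0$. By Sobolev's imbedding it is then $O(|y-y_0|^\kappa)$ for every $\kappa<\min(a-d/2,2)$; for $\kappa>1$ we use that the gradient vanishes at a minimum. When $d\le2$ and $a\ge5d/4$,

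$$(a-d/2)(1+d/2a)=a-d^2/4a>d,\qquad2(1+d/2a)>d .$$

So $\kappa$ can be chosen with $\kappa(1+d/2a)>d$, and (5.2) contradicts (5.3).

Hence $\min(\mu_g+\beta)>0$. The functional $\Psi$ is then differentiable at $g$, and its Euler equation is (2.1). Finally, $A^*g=0$ means that $K^*g=\mu_g\,\nu(\theta_0)$. If $\tau=0$ then $\min\mu_g>0$, and (5.1) gives $\Phi_g\ge c(t-\theta_0)^2$. *Q.E.D.*

**Proof of Theorem 2.4.** Assumptions A and C hold as above, so Lemma A1.1 applies. If $n\ell^{2a+d}\to0$, then $\|\bar v\|\to\infty$ in probability while $\hat v$ is bounded, and linearization fails.

Suppose now that $n\ell^{2a+d}/\log n\to\infty$. Put $q=K^*(\sigma W-A\bar v)$. The normal equation for $\bar v$ reads

$$B'(\theta_0)\,q=\lambda(-\Delta)^m\bar\theta .\tag{5.4}$$

*Uniform bounds.* By Lemma A1.1(i), $\bar v(y)$ has standard deviation at most $C\sigma\ell^{-a-d/2}$. With $S$ as in that lemma, $q(y)$ has standard deviation $\sigma|(1-S)K\delta_y|$. Moreover

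$$|(1-S)K\delta_y|^2\le\langle(1-S)K\delta_y,K\delta_y\rangle=\min_v\{|K\delta_y-Av|^2+\lambda J(v)\}\le C\ell^{2a-d}.$$

For the last step, take $B'(\theta_0)v$ to be the Fourier series of $\delta_y$ truncated at $|\xi|\le1/\ell$.

Both fields have Hölder increments in mean square, with constants bounded by a power of $n$. Their means are controlled by $[E\bar v]_\lambda=o(\ell^{2a})$. So (S2) gives

$$\|\bar v\|_\infty=o_p(1),\qquad\|q\|_\infty=o_p(\ell^{2a}).$$

By (5.4), $\{1+\ell^{2m}(-\Delta)^m\}\bar v$ is uniformly $o_p(1)$. The kernel of the inverse operator has derivatives of order $j<2m$ with $L_1$ norm $O(\ell^{-j})$. Hence

$$\ell^j\|\nabla^j\bar v\|_\infty=o_p(1),\qquad0\le j\le m.\tag{5.5}$$

*Comparison.* Let $\|f\|_*^2=\|f\|^2+\ell^{2m}J(f)$. With high probability there is $\tilde\theta\in\Theta$ with $B(\tilde\theta)=B(\theta_0)+B'(\theta_0)\bar v$. Put

$$e=\hat\theta-\tilde\theta,\qquad\phi=B(\hat\theta)-B(\tilde\theta),\qquad\psi=B'(\tilde\theta)/B'(\theta_0)-1 .$$

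The functions $\tilde\theta-\bar\theta$ and $\psi$ are, respectively, $\bar v^2$ and $\bar v$ times smooth functions of $(y,\bar v)$. By (5.5),

$$\|\tilde\theta-\bar\theta\|_*=o_p(1)\|\bar v\|_*,\qquad\|\psi e\|_*=o_p(1)\|e\|_*,\qquad|J(\theta_0,\psi e)|\le C\|\bar v\|\,\|e\|.$$

Compare $\hat\theta$ with $\tilde\theta$ in (1.1). Using $\phi=B'(\tilde\theta)e+O(e^2)$ and (5.4), we get

$$\begin{aligned}\tfrac12|K\phi|^2+\tfrac\lambda2J(e)&\le\int q\phi-\lambda J(\tilde\theta,e)+\sigma^2\\&\le\lambda J(\bar\theta,\psi e)+\lambda J(\bar\theta-\tilde\theta,e)+C\|q\|_\infty\|e\|^2+\sigma^2\\&\le o_p(\ell^{2a})(\|\bar v\|_*+\|e\|_*)\|e\|_*+\sigma^2 .\end{aligned}\tag{5.6}$$

*Coercivity.* By the chain rule and (5.5), $|\nabla^m\phi|$ is bounded by a sum over $0\le j\le m$ of terms of the form $C\ell^{j-m}|P_j|$. Here $P_0=e$, and for $j\ge1$, $P_j$ is a product of derivatives of $e$ of total order $j$. Since $e$ is bounded, the Gagliardo–Nirenberg inequality gives $\|P_j\|\le C\|e\|_j$. Thus $\|\phi\|_*\le C\|e\|_*$.

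For any $\epsilon>0$, interpolation gives

$$\|e\|\le C\|\phi\|\le\epsilon\|\phi\|_*+C_\epsilon\ell^{-a}\|\phi\|_{-a}.$$

Choosing $\epsilon$ small, we see that the left side of (5.6) is at least $c\ell^{2a}\|e\|_*^2$. It follows that

$$\|\hat\theta-\bar\theta\|\le o_p(1)\|\bar v\|_*+O_p(\sigma\ell^{-a}).$$

Since $\ell=O(h)$, Lemma A1.1 gives $\|\bar v\|_*=O_p(\sigma\ell^{-a-d/2})$. It also gives $\|\bar v\|\ge c\sigma\ell^{-a-d/2}$ with high probability. *Q.E.D.*

## A1. Rates of Convergence of the Linearized Estimate

Estimates of this kind are familiar from Natterer[11] and Nychka and Cox[12]. We prove the forms needed above. For $\lambda>0$ let $G=A^*A+\lambda(-\Delta)^m$ and $S=AG^{-1}A^*$, so that $0\le S\le1$.

**Lemma A1.1.** *Suppose A and C hold, and $0<\lambda\to0$.*

(i) *$\|v\|_r\le C\ell^{-a-r}[v]_\lambda$ for $-a\le r\le m$, and $\|v\|_\infty\le C\ell^{-a-d/2}[v]_\lambda$.*

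(ii) *$\lambda|J(\theta_0,v)|\le C\ell^{s+a}[v]_\lambda$.*

(iii) *As $\alpha\to0$, $D(\alpha)\approx\alpha^{-d/2a}$ and $Z_\alpha^2/D(\alpha)\to1$ in probability.*

(iv) *$[E\bar v]_\lambda\le C\ell^{s+a}$. The centered part $u=\bar v-E\bar v$ satisfies $Au=\sigma SW$, and with high probability*

$$\sigma\langle W,Au\rangle=[u]_\lambda^2\approx\sigma^2\ell^{-d},\qquad\|\bar v\|^2\ge c\sigma^2\ell^{-2a-d}.$$

**Proof.** Write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. In terms of Fourier coefficients,

$$[v]_\lambda^2\approx\ell^{2a}\sum_\xi\{(\ell\langle\xi\rangle)^{-2a}+(\ell\langle\xi\rangle)^{2m}\}|v_\xi|^2 .$$

This gives (i), the second part by Cauchy–Schwarz. Part (ii) follows from (i) and $|J(\theta_0,v)|\le\|\theta_0\|_s\|v\|_{2m-s}$.

By the min–max principle, the eigenvalues of $A^*A$ are comparable with the numbers $\langle\xi\rangle^{-2a}$. Likewise the nonzero eigenvalues of $S$ are comparable with $\{1+(\ell\langle\xi\rangle)^{2m+2a}\}^{-1}$. So $D(\alpha)\approx\alpha^{-d/2a}$ and $\operatorname{tr}S\approx\ell^{-d}$. A quadratic form in $W$ with eigenvalues in $[0,1]$ has variance at most twice its mean. This proves (iii).

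In (iv), the bound on $E\bar v$ follows from (ii). We have $u=\sigma G^{-1}A^*W$, so

$$[u]_\lambda^2=\sigma\langle W,Au\rangle=\sigma^2\langle W,SW\rangle\approx\sigma^2\ell^{-d}$$

with high probability. Choose $\alpha=L\ell^{2a}$ with $L$ so large that $\sigma^2Z_\alpha^2\le[u]_\lambda^2/2$ with high probability. By (3.4),

$$[u]_\lambda^4\le\sigma^2Z_\alpha^2([u]_\lambda^2+\alpha\|u\|^2),$$

so $\alpha\|u\|^2\ge[u]_\lambda^2$. By (S3) the resulting lower bound for $\|u\|$ holds also for $\|\bar v\|$. *Q.E.D.*

## A2. Spectral Analysis of the Ridge Estimate

The next lemma combines a Gårding inequality with a trace formula of Szegő type. The technique is standard in semiclassical analysis; see Zworski[19]. We give a direct proof because the coefficients are only continuous.

**Lemma A2.1.** *Suppose A, C and D hold and $\lambda h^{-2m-2a}\to\tau<\infty$. Let $\mu$ be continuous with $\min(\mu+\beta)>0$, and put $\omega=h^{2a}\mu$.*

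(i) *For large $n$,*

$$[v]_\lambda^2+\int\omega v^2\ge c([v]_\lambda^2+h^{2a}\|v\|^2).$$

*The minimizer $z$ of $Q_\omega$ satisfies $[z]_\lambda+h^a\|z\|=O_p(h^{2a})$. Also $Az=A\,Ez+\sigma S_nW$, where $|A\,Ez|\le C\ell^{s+a}$ and the $S_n$ are uniformly bounded.*

(ii) *For continuous $f$, $h^{-2a}\int fz^2\to\int f(y)V(y,\mu(y))\,dy$ in probability.*

(iii) *There are random trigonometric polynomials $z'$ with $\|z'\|_\infty=o_p(1)$ and $[z-z']_\lambda+h^a\|z-z'\|=o_p(h^{2a})$.*

**Proof.** Define functions of $\xi\in\mathbb Z^d$ by

$$w_1=\langle\xi\rangle^{-a},\quad w_2=h^a,\quad w_3=\lambda^{1/2}|\xi|^m,\quad w=(w_1^2+w_2^2+w_3^2)^{1/2},\quad p_i=w_i/w .$$

The same letters denote the corresponding Fourier multipliers. Then $\|wv\|^2\approx[v]_\lambda^2+h^{2a}\|v\|^2$, and

$$[v]_\lambda^2+\int\omega v^2=\langle Xwv,wv\rangle,\qquad X=p_1(\gamma+\mathcal K)p_1+p_2\mu p_2+p_3^2 .$$

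Let $X_0$ be the same operator with $\mathcal K$ omitted, and put $x(y,\xi)=\gamma(y)p_1^2+\mu(y)p_2^2+p_3^2$.

Since $2a>d$,

$$p_1^2\le(1+|h\xi|^{2a})^{-1},\qquad h^d\sum_\xi p_1^2\le C.\tag{A2.1}$$

For $|\xi|\le2h^{-1/2}$ we have $(p_1,p_2,p_3)\to(1,0,0)$ uniformly. For $|\xi|\ge h^{-1/2}$, a shift by a fixed $j\in\mathbb Z^d$ changes each nonzero $w_i$ by a factor $1+o(1)$. So, uniformly in $\xi$,

$$p_i(\xi+j)-p_i(\xi)\to0,\qquad p_1(\xi+j)/p_1(\xi)\to1.\tag{A2.2}$$

It follows that the commutator of $p_i$ with $e^{ij\cdot y}$ tends to zero in operator norm. By uniform approximation, the same is true with any continuous function in place of $e^{ij\cdot y}$. Also $X-X_0\to\mathcal K$ in norm, and $X\to\gamma+\mathcal K$ strongly.

(i) If $\tau=0$, then $\min\mu>0$ and so $x\ge c$. If $\tau>0$, then $\mu\ge-(1-2\epsilon)\beta+\epsilon$ for some $\epsilon>0$, and $\gamma w_1^2+w_3^2\ge(\beta-o(1))w_2^2$ uniformly. Again $x\ge c$ for large $n$.

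Choose a finite continuous partition $\sum\psi_j^2=1$ and points $y_j$ such that, on the support of $\psi_j$, both $\gamma$ and $\mu$ are within $c/2$ of their values at $y_j$. Commuting the $\psi_j$ with the $p_i$ gives, uniformly over unit vectors $\zeta$,

$$\langle X_0\zeta,\zeta\rangle\ge\sum_j\langle x(y_j,\cdot)\psi_j\zeta,\psi_j\zeta\rangle-c/2-o(1)\ge c/2-o(1).$$

By C(i), $\gamma+\mathcal K$ is bounded below by a positive constant. Let unit vectors $\zeta_n$ converge weakly to $\zeta$ along a subsequence. Then

$$\langle X\zeta_n,\zeta_n\rangle=\langle(\gamma+\mathcal K)\zeta,\zeta\rangle+\langle X_0(\zeta_n-\zeta),\zeta_n-\zeta\rangle+o(1).$$

Since $\|\zeta\|^2+\|\zeta_n-\zeta\|^2\to1$, it follows that $X\ge c'>0$ for large $n$. This is the stated inequality.

Lemma A1.1(ii) now gives $\|w\,Ez\|\le C\ell^{s+a}=o(h^{2a})$; when $\lambda=0$, $Ez=0$. The centered part $\zeta=w(z-Ez)$ equals $\sigma X^{-1}w^{-1}A^*W$. Thus $S_n=Aw^{-1}X^{-1}w^{-1}A^*$ is uniformly bounded. The covariance of $\zeta$ is

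$$h^{4a+d}\,\Sigma,\qquad\Sigma=X^{-1}p_1(\gamma+\mathcal K)p_1X^{-1}.$$

Here $\Sigma$ has bounded norm and trace $O(h^{-d})$, so $\|\zeta\|=O_p(h^{2a})$. This completes (i).

(ii) Up to $o_p(1)$, the quantity in question is $h^{-4a}\langle fp_2\zeta,p_2\zeta\rangle$. Its variance is $O(h^d)$, and its mean is

$$h^d\operatorname{tr}\{(\gamma+\mathcal K)\,p_1\,(X^{-1}p_2fp_2X^{-1})\,p_1\}.\tag{A2.3}$$

Consider perturbing either of the two factors in parentheses. By (A2.1), a perturbation of norm $\epsilon$ changes (A2.3) by at most $C\epsilon$. A perturbation of bounded rank and bounded norm changes it by $O(h^d)$.

We may therefore make the following replacements in turn, with an arbitrarily small error in the limit.

1. Replace $X^{-1}$ by a polynomial in $X$, chosen to approximate the reciprocal on a fixed interval containing the spectrum of $X$ and the range of $x$.
2. Omit the compact operator $\mathcal K$ everywhere.
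3. Replace $\gamma$, $\mu$ and $f$ by trigonometric polynomials.
4. Reorder the middle factor into a finite sum of terms $\tilde f(y)\tilde p(\xi)$, where $\tilde p$ is a monomial in $p_1,p_2,p_3$.

In terms of the Fourier coefficients of $\gamma$ and $\tilde f$, each such term contributes

$$h^d\sum_j\gamma_{-j}\tilde f_j\sum_\xi p_1(\xi+j)\tilde p(\xi)p_1(\xi)=\frac{h^d}{(2\pi)^d}\int\gamma\tilde f\,dy\ \sum_\xi\tilde p\,p_1^2+o(1),$$

by (A2.2). Undoing the approximations, we find that (A2.3) equals

$$\frac{h^d}{(2\pi)^d}\sum_\xi\int\frac{f\gamma\,p_1^2p_2^2}{x^2}\,dy+o(1).$$

This is a Riemann sum in the variable $h\xi$, dominated by means of (A2.1). Its limit is $\int fV(y,\mu)\,dy$.

(iii) Let $\pi_L$ be the multiplier $\psi(h\xi/L)$, where $\psi$ is Lipschitz, takes values in $[0,1]$, equals one on the unit ball, and has compact support. For fixed $L$, the commutator of $\pi_L$ with $X$, and hence with $X^{-1}$, tends to zero in norm. Therefore

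$$\limsup_n\,h^{-4a}E\|(1-\pi_L)\zeta\|^2\le C\limsup_n\,h^d\sum_{|h\xi|>L}p_1^2\le CL^{d-2a}.$$

Put $z'=\pi_Lz$, and let $L\to\infty$ slowly enough. Then $\|w(z-z')\|=o_p(h^{2a})$. By Cauchy–Schwarz on the Fourier coefficients,

$$\|z'\|_\infty\le C(L/h)^{d/2}\|z\|=O_p(L^{d/2}h^{a-d/2})=o_p(1).$$

*Q.E.D.*
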